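# Gross Errors of Minimum Hellinger Distance Estimators: A Logarithmic Law for the Large Deviation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimum Hellinger distance estimators are valued for resisting outliers. We ask how unlikely it is that such an estimator is grossly wrong when the data are uncontaminated. We treat univariate location models, possibly misspecified, with a bounded, compactly supported kernel of bandwidth $b_n$. Let $g$ be the true density and $\ell=-\log g$. Under tail regularity conditions, and for thresholds $t\to\infty$ with $\ell(t)=o(\min\{b_n^{-1},nb_n\})$, we show that $\ell(t)P(\hat\theta_n\ge t)^{1/n}\to N^2/e$. Here $N\ge1$ is a functional separation number, equal to one exactly when the model is correct. For a normal mean, the large deviation rate therefore grows like $2\log t$, whereas it is $t^2/2$ for the sample mean. In the normal model we also prove that the sample mean stays accurate conditionally on such an error, and that the same law holds with unknown variance if, in addition, $t^4b_n\to0$. For known variance, we obtain matching nonasymptotic bounds for all $n$, all $b_n\in[1/n,1]$ and all $t\ge1$. They show that the above range of thresholds has the optimal order, and they reveal three further regimes.

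**Keywords:** Hellinger distance; large deviations; gross errors; tail behavior; functional covering numbers

## 1. Introduction

The minimum Hellinger distance estimator (MHDE) was introduced by Beran [1] to reconcile efficiency with robustness. It is efficient at the model and has a high breakdown point under contamination [2,3]. One would therefore expect it to be very unlikely to land far from the true parameter. The purpose of this article is to compute that probability, which turns out to be much larger than for the mean or the median.

Let $X_1,X_2,\dots$ be i.i.d. real random variables with density $g$, and postulate the location family $f_\theta=f(\cdot-\theta)$, $\theta\in\mathbb R$. Write $s=\sqrt f$, $s_\theta=\sqrt{f_\theta}$ and $\langle u,v\rangle=\int uv\,dx$. For a kernel $K$ and a bandwidth $b=b_n$, put $K_b=b^{-1}K(\cdot/b)$ and

$$g_n=\frac1n\sum_{i=1}^nK_b(\cdot-X_i),\qquad \mathscr A_n(\theta)=\langle s_\theta,\sqrt{g_n}\rangle,\qquad M_n=\max_\theta\mathscr A_n(\theta).$$

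The MHDE $\hat\theta_n$ is any measurable global maximizer of the affinity $\mathscr A_n$.

Suppose that $f=g=\varphi$, the standard normal density. As $t=t_n\to\infty$, the $n$th root of the probability of exceeding $t$ is $e^{-(1+o(1))t^2/2}$ for the sample mean and $e^{-(1+o(1))t^2/4}$ for the sample median. We prove that

$$P(\hat\theta_n\ge t)^{1/n}\sim\frac{2}{e\,t^2}\qquad\text{when } t^2=o(\min\{b^{-1},nb\}).\tag{1}$$

In this range, the MHDE of a Gaussian sample has a power-law tail.

### 1.1. Large Deviations and Tail Behavior

The closest earlier work is that of Vidyashankar and Collamore [4], who derived large deviation bounds for the MHDE under possible misspecification. Their rates are expressed through the convex conjugate of the limiting cumulant generating function of $\nabla\mathscr A_n$. They assume a compact parameter space, a bounded equicontinuous class of densities and a definiteness condition on the Hessian, and they list noncompact parameter spaces among the open problems. Their results do not address the growth of the rate. The samples responsible for (1) have sharply peaked kernel estimates and lie outside that setting.

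There are two classical benchmarks. Bahadur's bound [5] limits the rate of a consistent estimator by a Kullback–Leibler number, which is $t^2/2$ in the normal model. The MHDE attains only the logarithm of this bound, plus one. For fixed $n$, Jurečková [6] compared the tails of a location estimator with those of one observation, and He et al. [7] linked good tail behavior to a high breakdown point for monotone estimators. For the MHDE, resistance to contamination does not bring light tails.

Large deviations of $g_n$ in $L_1$ were studied in [8,9]. Those of divergence statistics on partitions were studied in [10,11], and Proposition 1 below is a kernel counterpart of the method-of-types bounds used in that setting.

### 1.2. Minimum Hellinger Distance Estimator and Gross Errors

The following heuristic explains (1). The affinity rewards a sample for being spread out. If the bulk of the sample is squeezed into a set of probability $a^2$, its affinity with every member of the model can be reduced to about $a$, at an exponential cost of only $n\log(1/a^2)$. A well-spread group of $na^2$ observations near $t$ also has affinity $a$, and costs $na^2\ell(t)$, where $\ell=-\log g$. The total cost is smallest at $a^2=1/\ell(t)$, where it equals $n(\log\ell(t)+1)$.

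That a few outliers can prevail when the bulk is poorly fitted is familiar from Huber's analysis of redescending estimators [12]. Here a poor fit is cheap, because it only requires clustering. The main task is to show that no other arrangement of the sample is cheaper.

Section 2 states the results, Section 3 proves them, and Section 4 contains concluding remarks.

## 2. Notation, Assumptions, and Main Results

We write $P_g$ for the law of the sample, and we use the following conditions.

**Hypothesis 1.** *$K$ is a bounded probability density vanishing outside $[-1,1]$.*

**Hypothesis 2.** *$f$ and $g$ are continuous and strictly positive, and $f$ vanishes at infinity.*

**Hypothesis 3.** *The function $\ell(t)=-\log g(t)$ is eventually nondecreasing and regularly varying at $+\infty$ with index $\alpha\ge0$. Moreover, $\int|x|^qf(x)\,dx<\infty$ for some $q>\alpha$.*

**Hypothesis 4.** *$P_g(|X_1|>R)=O(1/R)$ as $R\to\infty$. Either $\log g$ is uniformly continuous, or $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\sqrt g<\infty$.*

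Hypotheses 2–4 hold when $f=g$ is normal, logistic, Laplace, or Student with at least one degree of freedom. No differentiability is assumed, nor uniqueness of the maximizer.

Call a Borel measure $\lambda\ge0$ *admissible* if $\int s_\theta\,d\lambda\le1$ for all $\theta$. For a function $w\ge0$, set

$$N(w)=\sup\Big\{\int w\,d\lambda:\ \lambda\text{ admissible}\Big\},\qquad N=N(\sqrt g).$$

This is the functional separation number of Artstein-Avidan and Slomka [13]. They show that, for functions in $C_0(\mathbb R)$, it equals the covering number $\inf\{\nu(\mathbb R):\nu\ge0,\ s*\nu\ge w\}$ whenever the latter is finite ([13], Theorem 1.2). Our proofs do not use this duality. By Lemma 1 below, $N\ge1$, with equality if and only if $g$ belongs to the model.

**Theorem 1.** *Assume Hypotheses 1–4. Let $t_n\to\infty$, put $\ell_n=\ell(t_n)$, and suppose that*

$$\ell_nb_n\to0\qquad\text{and}\qquad \frac{\ell_n}{nb_n}\to0.\tag{2}$$

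*Then*

$$\lim_{n\to\infty}\ \ell_n\,P_g(\hat\theta_n\ge t_n)^{1/n}=\frac{N^2}{e}\in[e^{-1},\infty].$$

The corresponding statement for fixed thresholds needs only the usual bandwidth conditions.

**Corollary 1.** *Assume Hypotheses 1–4, $N<\infty$, $b_n\to0$ and $nb_n\to\infty$. Then*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\Big|-\frac1n\log P_g(\hat\theta_n\ge t)-\big(\log\ell(t)+1-2\log N\big)\Big|=0.$$

**Remark 1.** Under a correct model, $P_g(\hat\theta_n\ge t_n)^{1/n}$ is equivalent to $2/(et_n^2)$ for the normal law, to $1/(et_n)$ for the Laplace law, and to $1/(2e\log t_n)$ for the Cauchy law.

If $f=\varphi$ and $g$ is centered normal with variance $\sigma^2$, then $N^2=\max\{\sigma,1/\sigma\}$. For $\sigma\le1$, use $\sqrt g\le\sigma^{-1/2}s$ and a point mass at zero. For $\sigma>1$, use Lebesgue measure and the representation $\sqrt g=s*\nu$ with $\nu(\mathbb R)=\sqrt\sigma$. If $f=\varphi$ and $g$ is Cauchy, Lebesgue measure shows that $N=\infty$.

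We next describe the sample given that a gross error has occurred. Let $Y_n$ be the number of observations within distance $\ell_n^{1/q}$ of $\hat\theta_n$.

**Theorem 2.** *Assume the conditions of Theorem 1, and let $N<\infty$. For every $\epsilon\in(0,1)$ there is a $c>0$ such that, for large $n$,*

$$P_g\Big(\big|\ell_nY_n/n-1\big|>\epsilon\ \text{ or }\ \big|\ell_nM_n^2-1\big|>\epsilon\ \Big|\ \hat\theta_n\ge t_n\Big)\le e^{-cn}.\tag{3}$$

*If $f=g=\varphi$, then the sample mean satisfies*

$$P_\varphi\big(|\bar X_n|>\epsilon\ \big|\ \hat\theta_n\ge t_n\big)\le e^{-n\epsilon^2/2+o(n)}.\tag{4}$$

**Remark 2.** By (3), the estimator follows a vanishing fraction $1/\ell_n$ of the data. The rest of the sample is strongly clustered. Indeed, since $\sqrt{g_n}\,dx/M_n$ is admissible, for every $z>0$ we have

$$\int g_n\mathbf 1\{g_n\le z\ell_ng\}\,dx\le\sqrt{z\ell_n}\,\langle\sqrt g,\sqrt{g_n}\rangle\le N\sqrt{z\ell_n}\,M_n.$$

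Thus, for small $z$, most of the mass of $g_n$ sits on a set of $g$-probability at most $1/(z\ell_n)$. The exponent in (4) is the unconditional one. So when the robust estimator fails, the sample mean is still accurate.

Outside the range (2), the bandwidth enters the rate. In the normal model we can describe the entire tail. Set

$$\Pi=\min\Big\{\frac1{t^2},\frac{nb}{t^4}\Big\},\qquad \Psi=(bt^2)^{2/3}+\Big(\frac{t^4}{n}\Big)^{2/5}+\frac{t^2}{n}.$$

**Theorem 3.** *Assume Hypothesis 1, and let $f=g=\varphi$. There are constants $c,C>0$, depending only on $K$, such that for all $n\ge1$, $b\in[1/n,1]$ and $t\ge1$,*

$$c\,\Pi\,e^{-C\Psi}\le P_\varphi(\hat\theta_n\ge t)^{1/n}\le C\,\Pi\,e^{-c\Psi}.$$

**Remark 3.** For such bandwidths, $t^2P_\varphi(\hat\theta_n\ge t)^{1/n}\to0$ if either $bt^2\to\infty$ or $t^2/(nb)\to\infty$. Hence the range (2) has the optimal order. For the customary choice $b=n^{-1/5}$ and a large constant $t_0$, Theorem 3 gives four regimes.

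| Range of $t$ | Order of $-\log P_\varphi(\hat\theta_n\ge t)$ |
|---|---|
| $t_0\le t\le n^{1/10}(\log n)^{3/4}$ | $n\log t$ |
| $n^{1/10}(\log n)^{3/4}\le t\le n$ | $n^{13/15}t^{4/3}$ |
| $n\le t\le n^{3/2}$ | $n^{3/5}t^{8/5}$ |
| $t\ge n^{3/2}$ | $t^2$ |

In the last regime, the exponent has the same order as for a single observation.

One might hope that estimating the scale removes the phenomenon, since a tight cluster is then fitted well. It does not.

**Theorem 4.** *Assume Hypothesis 1, and let $g=\varphi$. Let $(\hat\mu_n,\hat\sigma_n)$ maximize the affinity of $g_n$ over all normal densities with mean $\mu\in\mathbb R$ and standard deviation $\sigma>0$. If $t_n\to\infty$, $t_n^4b_n\to0$ and $t_n^2/(nb_n)\to0$, then*

$$\lim_{n\to\infty}t_n^2\,P_\varphi(\hat\mu_n\ge t_n)^{1/n}=\frac2e.$$

## 3. Proofs

We often write $b,t,\ell$ for $b_n,t_n,\ell_n$. Condition (2) implies that $b\to0$, $nb\to\infty$ and $\ell^2=o(n)$. We always take $b\le1$. The constants $c,C>0$ may change from line to line.

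For $S\subset\{1,\dots,n\}$, put $g_S=n^{-1}\sum_{i\in S}K_b(\cdot-X_i)$. We repeatedly use the subadditivity of the square root and the relations

$$\|\sqrt{g_S}\|_2^2=\frac{|S|}n,\qquad \frac{|S|}{n\|g_S\|_\infty^{1/2}}\le\int\sqrt{g_S}\le\Big(\frac{(h+2b)|S|}{n}\Big)^{1/2}.\tag{5}$$

The last inequality holds when the observations indexed by $S$ lie in an interval of length $h$. For a continuous function $w\ge0$, let $w^b(x)=\sup_{|u|\le b}w(x+u)$.

**Lemma 1.** *Assume Hypotheses 2 and 4.*

*(i) $N\ge1$, with equality if and only if $g$ is a translate of $f$.*

*(ii) $N(w)\le C\sum_j\sup_{[j,j+1]}w$ for all $w\ge0$, and $N((\sqrt g)^b)\to N$ as $b\to0$.*

*(iii) If $0<Z<N$, there are finitely many distinct points $y_j$ and weights $\lambda_j>0$ such that $\sum_j\lambda_j\sqrt{g(y_j)}=Z$ and $\sup_\theta\sum_j\lambda_js_\theta(y_j)<1$.*

**Proof.** (i) Let $a=\max_\theta\langle s_\theta,\sqrt g\rangle$. The measure $a^{-1}\sqrt g\,dx$ is admissible, so $N\ge1/a\ge1$. The last inequality is strict unless $g$ is a translate of $f$. If $g$ is a translate, then $N\le1$ by definition.

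(ii) An admissible measure gives each unit interval mass at most $1/\min_{[0,1]}s$, which proves the first claim. Now let $w=\sqrt g$. If $\log g$ is uniformly continuous, then $w\le w^b\le(1+o(1))w$. In the other case, $N(w^b)\le N(w)+N(w^b-w)$, and the last term tends to zero by the first claim and dominated convergence.

(iii) Choose a compactly supported admissible $\lambda$ with $\int\sqrt g\,d\lambda>Z$. Move the mass in each cell of a fine partition to one point of that cell. Since $s$ is uniformly continuous and $g$ is continuous, this changes $\int\sqrt g\,d\lambda$ and $\sup_\theta\int s_\theta\,d\lambda$ arbitrarily little. Then scale the weights down so that the first integral equals $Z$. □

The next result underlies all of our upper bounds. It shows that a maximal affinity below $a$ costs a factor of about $(Na)^2$ per observation. We regard $M_n$ as a function of the sample points $x_1,\dots,x_n$.

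**Proposition 1.** *Assume Hypotheses 1 and 2. Let $w\ge0$ be continuous with $N(w^b)<\infty$. Let $\rho$ and $\chi$ be nonnegative integrable functions with $\rho\le1$ and $\int\rho>0$, and put $V=\lceil b^{-1}\|K\|_\infty\int\rho\rceil$. Then for $a>0$, $0\le m\le n$ and all $x_1,\dots,x_m$,*

$$\int\mathbf 1\{M_n\le a\}\prod_{i>m}(w^2\rho+\chi)(x_i)\,dx_{m+1}\cdots dx_n\le\binom{n+V}{n}e^m\Big(N(w^b)^2a^2+e\!\int\!\chi\Big)^{n-m}.$$

**Proof.** Fix $S\subset\{m+1,\dots,n\}$ with $|S|=k\ge1$, and let $p=(n/k)g_S$. For $i\in S$, put

$$p_i=\int K_b(x-x_i)\,p(x)\,dx=\frac1k\sum_{j\in S}\tilde K(x_i-x_j),\qquad \tilde K(z)=\int K_b(u)K_b(u+z)\,du.$$

The function $\tilde K$ is a probability density bounded by $\|K\|_\infty/b$.

Since $\sqrt{g_n}\,dx/M_n$ is admissible, Jensen's inequality and the arithmetic–geometric mean inequality give

$$\begin{aligned}\sqrt{n/k}\;N(w^b)M_n\ge\int w^b\sqrt p&=\frac1k\sum_{i\in S}\int_{\{p>0\}}K_b(x-x_i)\frac{w^b(x)}{\sqrt{p(x)}}\,dx\\&\ge\frac1k\sum_{i\in S}\frac{w(x_i)}{\sqrt{p_i}}\ge\prod_{i\in S}\Big(\frac{w(x_i)^2}{p_i}\Big)^{1/(2k)}.\end{aligned}$$

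As $(n/k)^k\le e^{n-k}$, it follows that on $\{M_n\le a\}$,

$$\prod_{i\in S}w(x_i)^2\le e^{n-k}\big(N(w^b)a\big)^{2k}\prod_{i\in S}p_i.\tag{6}$$

Next, expand the last product as a sum over maps $\phi:S\to S$:

$$\int\prod_{i\in S}\rho(x_i)p_i\,dx_S=k^{-k}\sum_\phi\int\prod_{i\in S}\rho(x_i)\tilde K(x_i-x_{\phi(i)})\,dx_S.$$

Choose one root on each cycle of $\phi$. Bound the factor $\tilde K$ of each root by $\|K\|_\infty/b$, and the factor $\rho$ of each other vertex by one. The remaining edges form a forest directed toward the roots. Integrating from the leaves inward bounds the integral by $V^{\mathrm{cyc}(\phi)}$, where $\mathrm{cyc}(\phi)$ is the number of cycles.

A map is determined by its set of $j$ cyclic points, a permutation of that set, and its $k-j$ other values. The sum of $V^{\mathrm{cyc}}$ over the permutations of $j$ points is $V(V+1)\cdots(V+j-1)$. Therefore

$$\int\prod_{i\in S}\rho(x_i)p_i\,dx_S\le\sum_{j=1}^k\binom kj\frac{V(V+1)\cdots(V+j-1)}{k^j}\le\sum_{j=0}^k\binom{V+j-1}{j}\le\binom{n+V}{n}.\tag{7}$$

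Finally, expand $\prod_{i>m}(w^2\rho+\chi)(x_i)$ according to the set $S$ of indices at which $w^2\rho$ is selected. By (6) and (7), the term with $|S|=k$ contributes at most

$$\binom{n+V}{n}e^{m}\big(N(w^b)a\big)^{2k}\Big(e\!\int\!\chi\Big)^{n-m-k}.$$

This bound also holds for $k=0$. Summing over $S$ completes the proof. □

For the lower bounds we need a small, well-spread group of remote observations.

**Lemma 2.** *Assume the conditions of Theorem 1. Let $m=\lceil n/\ell\rceil$, $O=\{1,\dots,m\}$ and $T=t+\sqrt t$. For each $\delta\in(0,1)$ there are a constant $L$ and events $D_n$, determined by $X_1,\dots,X_m$, with $P_g(D_n)\ge e^{-n-o(n)}$, on which*

$$\operatorname{supp}g_O\subset[T-L-1,T+L+1]\qquad\text{and}\qquad\langle s_T,\sqrt{g_O}\rangle\ge(1-\delta)\ell^{-1/2}.$$

**Proof.** Choose $L$ with $\int_{-L}^Lf>(1-\delta)^2$, and let $f^*$ be the normalized restriction of $f$ to $[-L,L]$. Then $\langle s,\sqrt{f^*}\rangle>1-\delta$. Since $b\to0$ and $mb\to\infty$, the kernel estimate $\hat f$ based on $m$ draws from $f^*$ satisfies

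$$E\|\hat f-f^*\|_1\le\|K_b*f^*-f^*\|_1+\Big(\frac{(2L+2)\|K\|_\infty}{mb}\Big)^{1/2}\to0.$$

So if $X_1,\dots,X_m$ are drawn from $f^*(\cdot-T)$, the stated properties hold with probability tending to one. By Hypothesis 3,

$$g\ge\frac{g(T+L)}{\|f^*\|_\infty}\,f^*(\cdot-T)=e^{-(1+o(1))\ell}f^*(\cdot-T).$$

As $m\ell=n+o(n)$, the lemma follows. □

**Proof of Theorem 1: Lower Bound.** Fix $Z\in(0,N)$ and take $y_j,\lambda_j$ from Lemma 1(iii). Choose $\delta>0$ with $\sup_\theta\sum_j\lambda_js_\theta(y_j)\le1-2\delta$, and adopt the notation of Lemma 2. Put

$$\pi_j=\frac{\lambda_j\sqrt{g(y_j)}}{Z},\qquad h_j=\frac{\lambda_j^2}{\pi_j\ell},\qquad I_j=[y_j,y_j+h_j].$$

The $\pi_j$ sum to one, and the intervals $I_j$ are disjoint for large $n$. Choose integers $n_j=\pi_j(n-m)+O(1)$ with sum $n-m$. Let $B_n$ be the event that, for each $j$, exactly $n_j$ of $X_{m+1},\dots,X_n$ lie in $I_j$. Since $h_jg(y_j)/\pi_j=Z^2/\ell$, Stirling's formula gives

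$$P_g(B_n)=e^{o(n)}\prod_j\Big(\frac{h_jg(y_j)}{\pi_j}\Big)^{n_j}\ge e^{o(n)}\Big(\frac{Z^2}{\ell}\Big)^n.$$

We have $b=o(h_j)$ by (2). Hence (5) and the uniform continuity of $s$ show that on $B_n$, uniformly in $\theta$,

$$\langle s_\theta,\sqrt{g_{O^c}}\rangle\le\sum_j\big(s_\theta(y_j)+o(1)\big)\sqrt{(h_j+2b)n_j/n}\le(1-2\delta+o(1))\ell^{-1/2}.$$

On $D_n$, uniformly in $\theta\le t$,

$$\langle s_\theta,\sqrt{g_O}\rangle\le\sqrt{m/n}\,\Big(\int_{\sqrt t-L-1}^\infty f\Big)^{1/2}=o(\ell^{-1/2}).$$

Thus, on $B_n\cap D_n$ and for large $n$, we have $\sup_{\theta\le t}\mathscr A_n(\theta)<(1-\delta)\ell^{-1/2}\le\mathscr A_n(T)$. Every maximizer then exceeds $t$. Since $B_n$ and $D_n$ are independent,

$$\liminf_{n\to\infty}\ell\,P_g(\hat\theta_n\ge t)^{1/n}\ge Z^2/e.$$

Now let $Z\uparrow N$. □

**Proof of Theorem 1: Upper Bound.** We may assume that $N<\infty$. Let $r=\ell^{1/q}$. By Hypothesis 3, $r=o(t)$ and $\eta_n^2:=\ell\int_{|x|>r-1}f\to0$. Split the sample according to whether $|X_i-\hat\theta_n|\le r$. The Cauchy–Schwarz inequality gives

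$$\sqrt\ell\,M_n\le\sqrt{\ell Y_n/n}+\eta_n.\tag{8}$$

Fix $\epsilon\in(0,1)$ and $y\in(0,\infty]$. For $0\le m\le n$, put $z=\ell m/n$ and

$$Q_m=P_g\big(\hat\theta_n\ge t,\ Y_n=m,\ \ell M_n^2\le y\big).$$

The estimates below are uniform in $m$. On the event defining $Q_m$, some $m$ observations lie in $[t-r,\infty)$ and within $2r$ of one another. For a prescribed index set, conditioning on one of these observations bounds the probability of this by

$$\big(4r\,g(t-r)\big)^{m-1}\le e^{-(1-\epsilon)nz+o(n)}.\tag{9}$$

The right-hand side is also a valid bound when $m=0$.

If $m>n/\sqrt\ell$, then $z>\sqrt\ell$. Hence $Q_m\le2^ne^{-(1-\epsilon)n\sqrt\ell+o(n)}\le\ell^{-2n}$ for large $n$.

Now let $m\le n/\sqrt\ell$. Condition on the $m$ selected observations, and apply Proposition 1 with

$$w=\sqrt g,\quad\rho=\mathbf 1_{[-R,R]},\quad\chi=(1-\rho)g,\quad R=\sqrt{\ell nb},\quad a^2=\ell^{-1}\min\{y,(\sqrt z+\eta_n)^2\}.$$

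The choice of $a$ is justified by (8). By (2) and Hypothesis 4, $V=o(n)$ and $\int\chi=o(1/\ell)$. Lemma 1(ii) then gives, for large $n$,

$$N(w^b)^2a^2+e\int\chi\le\ell^{-1}(1+\epsilon)N^2(z\wedge y+\epsilon).$$

The right-hand side is at least $\epsilon/\ell$, so raising it to the power $n$ instead of $n-m$ costs at most a factor $(\ell/\epsilon)^m$. Since $m\log\ell=o(n)$ and $V=o(n)$,

$$\binom nm\binom{n+V}{n}e^m(\ell/\epsilon)^m=e^{o(n)}.$$

Together with (9), this yields

$$\ell\,Q_m^{1/n}\le(1+o(1))(1+\epsilon)N^2(z\wedge y+\epsilon)\,e^{-(1-\epsilon)z}.$$

There are only $n+1$ values of $m$. Summing over them and then letting $\epsilon\downarrow0$, we obtain, for every nonempty $F\subset[0,\infty)$,

$$\limsup_{n\to\infty}\ \ell\,P_g\big(\hat\theta_n\ge t,\ \ell Y_n/n\in F,\ \ell M_n^2\le y\big)^{1/n}\le N^2\sup_{z\in F}(z\wedge y)e^{-z}.\tag{10}$$

For $F=[0,\infty)$ and $y=\infty$, the right-hand side is $N^2/e$. □

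**Proof of Corollary 1.** Suppose that the conclusion fails. Then there are $\epsilon>0$, thresholds $\tau_j\to\infty$ and integers $n_1<n_2<\cdots$ such that the absolute value exceeds $\epsilon$ at $(n,t)=(n_j,\tau_j)$. We may choose $n_j$ so large that $j\,\ell(\tau_j)\le\min\{b_n^{-1},nb_n\}$ for all $n\ge n_j$. Setting $t_n=\tau_j$ for $n_j\le n<n_{j+1}$ contradicts Theorem 1. □

**Proof of Theorem 2.** Apply (10) first with $F=\{z\ge0:|z-1|>\epsilon/2\}$ and $y=\infty$, and then with $F=[0,\infty)$ and $y=1-\epsilon$. In both cases the supremum is strictly less than $1/e$. By (8), $\ell M_n^2>1+\epsilon$ implies $\ell Y_n/n>1+\epsilon/2$ for large $n$. Dividing by the probability in Theorem 1 proves (3).

For (4), let $\varphi_\epsilon=\varphi(\cdot-\epsilon)$. On $\{\bar X_n>\epsilon\}$, the likelihood ratio of $P_\varphi$ with respect to $P_{\varphi_\epsilon}$ is at most $e^{-n\epsilon^2/2}$. Hence

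$$P_\varphi(\bar X_n>\epsilon,\ \hat\theta_n\ge t)\le e^{-n\epsilon^2/2}P_{\varphi_\epsilon}(\hat\theta_n\ge t).$$

Theorem 1 applies to both $g=\varphi$ and $g=\varphi_\epsilon$, with $N=1$ and $\ell\sim t^2/2$. The last probability is therefore $e^{o(n)}P_\varphi(\hat\theta_n\ge t)$. The event $\{\bar X_n<-\epsilon\}$ is treated in the same way. □

We now turn to the nonasymptotic bounds. The new feature is that clustering below the scale $b$ no longer helps, so the bulk must also be dispersed over a long range.

**Proof of Theorem 3: Upper Bound.** For $t<6$, we have $\Pi\ge6^{-4}$ and $\Psi\le C$, and the bound is trivial. Let $t\ge6$, and work on the event $\{\hat\theta_n\ge t\}$. Put $O=\{i:X_i\ge t/2\}$ and $m=|O|$.

On the support of $g_{O^c}$ we have $\hat\theta_n-x\ge2$, and hence $s_{\hat\theta_n}\le\frac12s_{\hat\theta_n-1}$. It follows that $M_n\le\frac12M_n+\langle s_{\hat\theta_n},\sqrt{g_O}\rangle$. We bound the last term by the Cauchy–Schwarz inequality, and also by applying (5) to each observation separately. This shows that $m\ge1$ and

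$$M_n^2\le4\min\{m/n,\ m^2b/n\}.\tag{11}$$

Suppose that an interval $[j,j+1)$, $j\in\mathbb Z$, contains a fraction $v$ of the sample, with index set $S$. Then $g_S\le v\|K\|_\infty/b$, so (5) gives $M_n\ge\langle s_j,\sqrt{g_S}\rangle\ge c\sqrt{vb}$. By (11), each such interval therefore contains a fraction at most

$$u:=C\min\{m/(nb),\ m^2/n\}.$$

Consequently, at least half of the observations satisfy $|X_i|\ge(4u)^{-1}-1$. We also have $\sum_iX_i^2\ge mt^2/4$. Thus

$$1+\frac1n\sum_iX_i^2\ge c\Big(\frac{mt^2}{n}+\frac{n^2b^2}{m^2}+\frac{n^2}{m^4}\Big)\ge c\Psi.$$

The last step uses $m\ge1$ and the weighted geometric means

$$\Big(\frac{mt^2}{n}\Big)^{2/3}\Big(\frac{n^2b^2}{m^2}\Big)^{1/3}=(bt^2)^{2/3},\qquad\Big(\frac{mt^2}{n}\Big)^{4/5}\Big(\frac{n^2}{m^4}\Big)^{1/5}=\Big(\frac{t^4}{n}\Big)^{2/5}.$$

Writing $z=mt^2/n$, we conclude that

$$M_n^2\le4(1+z)^2\Pi\qquad\text{and}\qquad\frac1n\sum_iX_i^2\ge\frac z8+c\Psi-1.$$

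On $\{\hat\theta_n\ge t,\ |O|=m\}$, the joint density is thus at most $(Ce^{-z/32-c\Psi})^n\prod_ie^{-x_i^2/4}$.

Apply Proposition 1 with no variables held fixed, $w^2=\rho=e^{-x^2/8}$ and $\chi=0$. Here $N(w^b)\le C$ by Lemma 1(ii). Also $V\le Cn$ because $nb\ge1$, so $\binom{n+V}{n}\le C^n$. We obtain

$$P_\varphi(\hat\theta_n\ge t,\ |O|=m)\le\big(C(1+z)^2e^{-z/32}\,\Pi\,e^{-c\Psi}\big)^n\le\big(C\,\Pi\,e^{-c\Psi}\big)^n.$$

Summing over $1\le m\le n$ completes the proof. □

**Proof of Theorem 3: Lower Bound.** Let $h=\max\{b,\Pi\}\le1$ and $T=t+6$. For an integer $k\in[1,n]$ and a constant $A\ge1$, both to be chosen, put

$$m=\min\Big\{n,\ \Big\lceil A\Big(\frac{nh}{k}+\sqrt{\frac{nh}{kb}}\Big)\Big\rceil\Big\},\qquad O=\{1,\dots,m\}.$$

Consider the event on which both of the following hold:

- Each interval $[T+(i-1)/m,\,T+i/m)$, $1\le i\le m$, contains exactly one of $X_1,\dots,X_m$.
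- For each $i>m$, we have $X_i\in[j,j+h]$, where $j\in\{1,\dots,k\}$ and $j\equiv i\pmod k$.

Its probability is at least

$$m!\,m^{-m}\varphi(T+1)^m\big(h\varphi(k+1)\big)^{n-m}\ge\Pi^n\exp\{-C(mt^2+nk^2)\}.\tag{12}$$

On this event, $g_O$ is supported in $[T-1,T+2]$ and is bounded by $\|K\|_\infty(2mb+2)/(nb)$. By (5),

$$\langle s_T,\sqrt{g_O}\rangle^2\ge c\min\{m/n,\ m^2b/n\},$$

and this is at least $cAh/k$ if $m<n$. Each of the $k$ clusters has at most $2n/k$ points, so for every $\theta$,

$$\langle s_\theta,\sqrt{g_{O^c}}\rangle\le\sqrt{6h/k}\,\sum_j\sup_{[j-1,j+2]}s_\theta\le C\sqrt{h/k}.$$

Fix $A$, depending only on $K$, so large that

$$\sup_\theta\langle s_\theta,\sqrt{g_{O^c}}\rangle<\tfrac12\langle s_T,\sqrt{g_O}\rangle.$$

This inequality is trivial if $m=n$. For $\theta\le t$ we have $s_\theta\le\frac12s_T$ on $[T-1,T+2]$. Hence $\mathscr A_n(\theta)<\mathscr A_n(T)$ for all $\theta\le t$, and so $\hat\theta_n>t$.

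It remains to bound the exponent in (12). Since $h\le b+\Pi$, $t^2\Pi\le1$ and $t^4\Pi\le nb$,

$$\frac{mt^2}{n}+k^2\le C\Big(1+\frac{t^2}{n}+k^2+\frac{bt^2}{k}+\frac{t^2}{\sqrt{nk}}\Big).$$

Take $k=\min\{n,\lceil\kappa\rceil\}$, where $\kappa=\max\{1,(bt^2)^{1/3},(t^4/n)^{1/5}\}$. Then $k^2\le4\kappa^2\le4(1+\Psi)$. Each of the last two terms is at most $\kappa^2$ if $k\ge\kappa$, and at most $t^2/n$ if $k=n$. The right-hand side is therefore at most $C(1+\Psi)$. □

**Proof of Theorem 4: Lower Bound.** Here $s=\sqrt\varphi$ and $\ell\sim t^2/2$. The assumptions imply (2), $\ell^2b\to0$ and $\ell^3=o(n)$. The integer $k=\lceil\ell\min\{\ell^{1/2},(\ell^2b)^{-1/2}\}\rceil$ therefore satisfies

$$\ell=o(k),\qquad k\ell b\to0,\qquad k^2=o(n).$$

Fix $\delta\in(0,1/2)$ and a positive integer $J$, and use the notation of Lemma 2. Put

$$\beta=\int_{-J}^J\varphi,\qquad h=\frac{\beta(1-2\delta)^2}{k\ell},\qquad I_j=[j/k,\ j/k+h]\quad(|j|\le Jk).$$

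The union of the $I_j$ has probability $(1+o(1))\beta^2(1-2\delta)^2/\ell$. Conditionally on this union, $I_j$ has probability $(1+o(1))\varphi(j/k)/(\beta k)$, uniformly in $j$.

Let $S_j=\{i>m:X_i\in I_j\}$. Since $k^2=o(n)$, Chebyshev's inequality and a union bound give an event $B_n$, determined by $X_{m+1},\dots,X_n$, such that

$$P_\varphi(B_n)\ge e^{o(n)}\big(\beta^2(1-2\delta)^2/\ell\big)^n.$$

On $B_n$, the sets $S_j$ partition $O^c$ and satisfy $|S_j|/n\le(1+o(1))\varphi(j/k)/(\beta k)$. As $b=o(h)$, it follows from (5) that

$$\|\sqrt{g_{S_j}}\|_2\le Ck^{-1/2},\qquad\int\sqrt{g_{S_j}}\le(1-2\delta+o(1))\,\ell^{-1/2}\,\frac{s(j/k)}{k}.$$

For large $n$, $g_{S_j}$ is supported in the cell $\Gamma_j=[(j-\frac12)/k,(j+\frac12)/k]$.

Let $u^2$ be any normal density, with mean $\mu\in\Gamma_{j_0}$. The indices with $|j-j_0|\le1$ contribute at most $Ck^{-1/2}=o(\ell^{-1/2})$ to $\sum_j\langle u,\sqrt{g_{S_j}}\rangle$. For any other $j$, let $j'$ be its neighbor in the direction of $j_0$. The indices $j'$ are distinct. By unimodality, $\sup_{\Gamma_j}u\le k\int_{\Gamma_{j'}}u$. Also $s(j/k)\le(1+o(1))\inf_{\Gamma_{j'}}s$, uniformly in $|j|\le Jk$. Since $\langle u,s\rangle\le1$, summation gives, uniformly in $u$,

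$$\langle u,\sqrt{g_{O^c}}\rangle\le(1-2\delta+o(1))\ell^{-1/2}.$$

If $\mu\le t$, unimodality also gives $u(x)^2\le1/(x-t)$ for $x>t$. Hence $\langle u,\sqrt{g_O}\rangle=o(\ell^{-1/2})$ on $D_n$, uniformly over such $u$. Comparison with $u=s_T$ shows that $\hat\mu_n>t$ on $B_n\cap D_n$ for large $n$. Therefore

$$\liminf_{n\to\infty}\ell\,P_\varphi(\hat\mu_n\ge t)^{1/n}\ge\beta^2(1-2\delta)^2/e.$$

Now let $\delta\downarrow0$ and $J\to\infty$. □

**Proof of Theorem 4: Upper Bound.** Let $u^2$ be the fitted normal density, and put $\bar M_n=\langle u,\sqrt{g_n}\rangle$. Then $\bar M_n\ge M_n$, where $M_n$ refers to the location model with unit variance. Stationarity in $\mu$ gives $\int xu\sqrt{g_n}\,dx=\hat\mu_n\bar M_n$.

Put $y=\sqrt t$ and $\zeta=(2n)^{-1}\sum_i(X_i-y)_+^2$. On $\{\hat\mu_n\ge t\}$,

$$(t-y-1)\bar M_n\le\int(x-y-1)\,u\sqrt{g_n}\,dx\le\Big(\int(x-y-1)_+^2\,g_n\,dx\Big)^{1/2}\le\sqrt{2\zeta}.$$

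Thus $M_n^2\le(1+o(1))\zeta/\ell$ on this event.

Write $\varphi(x)e^{(x-y)_+^2/2}=s(x)^2\rho(x)+\chi(x)$ with $\rho=\mathbf 1_{[-y,y]}$. Then $\int\chi\le2\varphi(y)/y=o(1/\ell)$. Moreover, $V=o(n)$, and $N(s^b)\to1$ by Lemma 1.

Fix $\epsilon>0$. On $\{\zeta\ge j\epsilon\}$, the joint density is at most $e^{-nj\epsilon}\prod_i(s^2\rho+\chi)(x_i)$. Proposition 1 with $m=0$ now gives, uniformly in $j=0,1,2,\dots$,

$$P_\varphi\big(\hat\mu_n\ge t,\ j\epsilon\le\zeta<(j+1)\epsilon\big)\le e^{o(n)}\Big(\frac{(1+\epsilon)a_j}{\ell}\Big)^n,\qquad a_j=(j+2)\epsilon\,e^{-j\epsilon}.$$

We have $\sum_ja_j<\infty$ and $\sup_ja_j\le e^{2\epsilon-1}$. Summing over $j$ yields

$$\limsup_{n\to\infty}\ell\,P_\varphi(\hat\mu_n\ge t)^{1/n}\le(1+\epsilon)e^{2\epsilon-1}.$$

Letting $\epsilon\downarrow0$ completes the proof. □

## 4. Concluding Remarks

For univariate location models with regular tails, and in the range (2), the exponential cost per observation of a gross error of the MHDE is only the logarithm of the cost of a single outlier, up to an additive constant. The cause is the sensitivity of the affinity to clustering on scales between the bandwidth and the scale of the model. Calculations that keep the uncontaminated part of the distribution fixed cannot detect this effect.

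The events considered here are still exponentially rare in $n$, and our results concern the global maximizer, not a local maximizer chosen near a preliminary estimate. Theorem 2 also suggests a diagnostic: a gross error almost always comes with a small maximal affinity, of about $\ell_n^{-1/2}$.

We have not determined the sharp constants in the last three regimes of Theorem 3. Nor have we treated data-driven bandwidths, multivariate observations or other divergences.
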